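# A theorem of the alternative with an arbitrary number of quadratic inequalities and a converse to the Z-matrix condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gordan's theorem holds for any number of quadratic inequalities when the functions are convex, and also when their coefficients form Z-matrices. We place these two facts in one hierarchy of sign conditions, indexed by generalized Mycielski graphs, and derive the alternative at every level from the Borsuk–Ulam theorem. Our main result is that the hierarchy is complete. Apart from a trivial case, three or more quadratic functions satisfy the alternative for all right-hand sides, stably under perturbation, if and only if they strictly satisfy one of these systems of sign conditions. As consequences, we describe the generic quadratic programs whose semidefinite relaxation is exact for every right-hand side, and we obtain a converse of the Perron–Frobenius theorem for convex sets of symmetric matrices.

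1. Introduction
2. Gordan's theorem for sign conditions on a graph
3. Optimality of the sign conditions
4. Quadratic optimization
5. The smallest eigenvalue

**2020 Mathematics Subject Classification:** 90C20, 90C46, 90C22, 15B48, 55M20.

**Key words:** Theorems of the alternative, quadratic programming, infsup-convexity, Z-matrices, Borsuk–Ulam theorem.

## 1. Introduction

A *Gordan-type theorem* asserts that a system of strict inequalities can only be unsolvable if some convex combination of the inequalities is unsolvable. This is true for convex functions, by a theorem of K. Fan, I. Glicksberg and A.J. Hoffman [5]. For nonconvex quadratic functions it is true for two inequalities, where it is a form of the *S-lemma*, and false in general for three [15].

M. Ruiz Galán [16] proved that, for any number of inequalities, the alternative is equivalent to a property called *infsup-convexity*. He also exhibited a nonconvex class of quadratic functions in which every family has this property: those whose coefficient matrix is a *Z-matrix*. The finite case is due to V. Jeyakumar, G.M. Lee and G.Y. Li [9], and the corresponding exactness of the semidefinite relaxation to S. Kim and M. Kojima [11].

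Which other classes behave in this way, whatever the number of inequalities and their right-hand sides? The standard examples are convex functions, the real sign patterns of [19], which become Z-matrices after changing the signs of some variables, and separable combinations of such classes [12]; see also [3, 10]. These are all sufficient conditions.

We give a condition that is also necessary. The Z-matrix condition says that $e_i^THe_j\le0$ along the edges of a complete graph. We replace the basis vectors by an overcomplete system of vectors, and the complete graph by a graph whose chromatic number is forced by the Borsuk–Ulam theorem, as in the work of L. Lovász [13]. The alternative remains valid, and every nontrivial instance of it that survives small perturbations arises in this way.

One step of the proof has close antecedents. E. Gutkin, E. Jonckheere and M. Karow [6], J. Sheriff [17] and A. Dymarsky [4] related convexity, or stable convexity, of the range of a quadratic map to the absence of degenerate linear combinations of its components. The equivalence (i) ⇔ (ii) in Theorem 3.4 is the counterpart of their results for inequalities. The new part, to our knowledge, is the description by finitely many linear inequalities, which each function has to satisfy separately.

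Section 2 introduces the sign conditions and proves the alternative under them. Section 3 contains the converse, both for individual families and for convex classes with nonempty interior. Sections 4 and 5 treat quadratic programs and symmetric matrices.

## 2. Gordan's theorem for sign conditions on a graph

Fix $N\ge1$. Let $\mathcal Q$ be the space of functions
$$q(x)=\tfrac12x^TAx+b^Tx+c\qquad(x\in\mathbb R^N),$$
with $A$ symmetric, endowed with any norm. For $z=(x,\tau)$ and $z'=(x',\tau')$ in $\mathbb R^N\times\mathbb R$ we write
$$q[z,z']:=x^TAx'+\tau'b^Tx+\tau b^Tx',\qquad q[z]:=q[z,z].$$
Two elementary facts will be used repeatedly.

- If $q$ is bounded below, then $A\succeq0$ and $q$ has a minimizer $\bar x$, with $b=-A\bar x$.
- The function $q\mapsto\inf q$ is upper semicontinuous on $\mathcal Q$. At a strictly convex $q$ it is differentiable, with derivative $r\mapsto r(\bar x)$.

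The unit sphere of $\mathbb R^N$ is $S^{N-1}$. The *Borsuk–Ulam theorem* [14] states that for every continuous $f:S^{N-1}\to\mathbb R^{N-1}$ there is an $s$ with $f(s)=f(-s)$.

For a nonempty set $\Lambda$, let $\Delta_\Lambda$ be the set of positive linear functionals $L$ on $\ell^\infty(\Lambda)$ with $L(\mathbf 1)=1$. For finite $\Lambda$ this is the probability simplex. A family $\{f_\lambda\}_{\lambda\in\Lambda}$ is *infsup-convex* on a set $X$ if
$$\inf_{x\in X}\sup_\lambda f_\lambda(x)\le\sup_\lambda\sum_{j=1}^mt_jf_\lambda(x_j)$$
for all $m\ge1$, $t\in\Delta_m$ and $x_1,\dots,x_m\in X$.

**Definition 2.1.** A bounded family $\{q_\lambda\}_{\lambda\in\Lambda}$ in $\mathcal Q$ is a *Gordan family* if, for every $\gamma\in\ell^\infty(\Lambda)$, exactly one of the following holds:

- **(a1)** $\sup_\lambda(q_\lambda(x)-\gamma_\lambda)<0$ for some $x\in\mathbb R^N$.
- **(a2)** $\inf_xL(\{q_\lambda(x)-\gamma_\lambda\}_{\lambda\in\Lambda})\ge0$ for some $L\in\Delta_\Lambda$.

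It is a *stable* Gordan family if every family $\{\tilde q_\lambda\}_{\lambda\in\Lambda}$ with $\sup_\lambda\|\tilde q_\lambda-q_\lambda\|$ sufficiently small is a Gordan family.

By [16, Theorems 2.3 and 2.7], a bounded family is a Gordan family if and only if $\{q_\lambda-\gamma_\lambda\}$ is infsup-convex on $\mathbb R^N$ for every $\gamma\in\ell^\infty(\Lambda)$.

Our graphs are finite, without loops or isolated vertices, and $i\sim j$ denotes adjacency. We call a graph with vertex set $V$ *$N$-spherical* if there is a continuous map $\phi:S^{N-1}\to\Delta_V$ such that
$$\phi_i(s)\,\phi_j(-s)>0\ \Rightarrow\ i\sim j.$$

For $k\ge1$, the *generalized Mycielskian* $M_k(G)$ has vertices $(i,l)$, with $i\in V$ and $0\le l\le k$, where all the vertices $(i,k)$ are identified to a single vertex $*$. We join $(i,l)$ to $(j,l')$ when $i\sim j$ and either $|l-l'|=1$ or $l=l'=0$. Put
$$G_{1,k}:=K_2,\qquad G_{N+1,k}:=M_k(G_{N,k}).$$
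Thus $G_{N,1}$ is the complete graph $K_{N+1}$, and $G_{2,k}$ is the cycle of length $2k+1$. The next lemma is known in topological combinatorics [7, 14, 18]. We prove it in the form that we need.

**Lemma 2.2.** *The graph $G_{N,k}$ is $N$-spherical. Moreover, its vertices can be assigned vectors $\sigma_i\in S^{N-1}$ such that*
$$i\sim j\ \Rightarrow\ \|\sigma_i+\sigma_j\|\le\frac{(N-1)\pi}{2k}.$$

**Proof.** Both statements are clear for $N=1$. Suppose that $\phi$ and $\sigma$ are given for $G=G_{N,k}$, and let $V'$ be the vertex set of $M_k(G)$.

Call a pair of continuous maps $\alpha,\beta:S^{N-1}\to\Delta_{V'}$ *linked* if $\alpha_u(s)\beta_v(-s)>0$ implies $u\sim v$. Let $\phi^l(s)$ be the image of the probability vector $\phi(s)$ under $i\mapsto(i,l)$. Consider the linked pairs
$$(\phi^0,\phi^0),\ (\phi^1,\phi^0),\ (\phi^1,\phi^2),\ (\phi^3,\phi^2),\ \dots$$
until one entry is the constant map $\phi^k$. Append a last pair, in which the other entry is replaced by the point mass at a neighbour of $*$.

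Consecutive pairs have an entry in common, so the segments joining them consist of linked pairs. We obtain a path $(\alpha^\theta,\beta^\theta)$, $0\le\theta\le\pi/2$, of linked pairs from $(\phi^0,\phi^0)$ to a pair of constant maps. The formulas
$$\phi'(s\cos\theta,\sin\theta):=\alpha^\theta(s),\qquad\phi'(s\cos\theta,-\sin\theta):=\beta^\theta(s)$$
define a continuous map on $S^N$, which shows that $M_k(G)$ is $(N+1)$-spherical.

For the second statement, let $\theta_l:=l\pi/(2k)$ and $\sigma_{(i,l)}:=(\sigma_i\cos\theta_l,(-1)^l\sin\theta_l)$. This does not depend on $i$ when $l=k$. The edges at level $0$ keep their previous bound. For the others,
$$\|\sigma_{(i,l)}+\sigma_{(j,l+1)}\|\le\|\sigma_i+\sigma_j\|+\|(\cos\theta_l-\cos\theta_{l+1},\ \sin\theta_l-\sin\theta_{l+1})\|\le\frac{N\pi}{2k}.\qquad\Box$$

The following use of the Borsuk–Ulam theorem is in the spirit of the bounds for orthogonal representations in [8].

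**Lemma 2.3.** *Suppose that vectors $u_i\in\mathbb R^N$ are assigned to the vertices of an $N$-spherical graph, with $u_i^Tu_j<0$ whenever $i\sim j$. Then the convex cone that they generate is $\mathbb R^N$.*

**Proof.** Otherwise there is a unit vector $a$ with $a^Tu_i\ge0$ for all $i$. The orthogonal projections $u_i'$ onto $a^\perp$ satisfy
$$u_i'^Tu_j'=u_i^Tu_j-(a^Tu_i)(a^Tu_j)<0\qquad(i\sim j).$$
Hence $f(s):=\sum_i\phi_i(s)u_i'$ maps $S^{N-1}$ continuously into $a^\perp$, and $f(s)^Tf(-s)<0$ for all $s$. This contradicts the Borsuk–Ulam theorem. $\Box$

**Definition 2.4.** A *frame* on a graph assigns to each vertex a vector $w_i=(\xi_i,\tau_i)\in\mathbb R^N\times\{0,1\}$, with $\tau_i\tau_j=0$ whenever $i\sim j$. We call $\xi_i$ a *point* if $\tau_i=1$ and a *direction* if $\tau_i=0$. We set
$$Z(w):=\{q\in\mathcal Q:\ q[w_i,w_j]\le0\text{ whenever }i\sim j\},$$
and define $Z^\circ(w)$ in the same way with strict inequalities. The frame is *proper* if $Z^\circ(w)$ contains a strictly convex function. Finally, $D(w)$ is the convex hull of the points plus the convex cone generated by the directions. If there are no points, $D(w):=\mathbb R^N$.

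An edge between a point $\xi_i$ and a direction $\xi_j$ thus imposes $\nabla q(\xi_i)^T\xi_j\le0$. An edge between two directions imposes $\xi_i^TA\xi_j\le0$. We refer to inequalities of these two kinds as *sign conditions*. They do not involve the constant term of $q$.

**Lemma 2.5.** *Let $w$ be a frame on an $N$-spherical graph. If $q\in Z^\circ(w)$ is bounded below, then $q$ is strictly convex and its minimizer belongs to $D(w)$.*

**Proof.** Let $\bar x$ be a minimizer and put $v_i:=\xi_i-\tau_i\bar x$. Since $b=-A\bar x$ and $\tau_i\tau_j=0$ on edges,
$$v_i^TAv_j=q[w_i,w_j]<0\qquad(i\sim j).$$
By Lemma 2.3, the vectors $A^{1/2}v_i$ generate $\mathbb R^N$ as a convex cone. So $A$ is invertible, and the $v_i$ also generate $\mathbb R^N$ as a convex cone.

Writing $-\sum_iv_i$ as a nonnegative combination of them, we find $\alpha_i>0$ with $\sum_i\alpha_iv_i=0$. Thus $\big(\sum_i\alpha_i\tau_i\big)\bar x=\sum_i\alpha_i\xi_i$, which gives $\bar x\in D(w)$ if the frame has a point. If it has none, there is nothing more to prove. $\Box$

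A *mean* is a linear functional $\mu$ on $\mathcal Q$ such that $\mu(q)\ge\inf q$ for all $q$. In particular $\mu(1)=1$. Convex combinations of point evaluations are means.

**Theorem 2.6.** *Let $w$ be a proper frame on an $N$-spherical graph. For every mean $\mu$ there exists $x_0\in D(w)$ such that*
$$q(x_0)\le\mu(q)\qquad\text{for all }q\in Z(w).$$
*Consequently, every family in $Z(w)$ is infsup-convex on every set $X$ with $D(w)\subset X\subset\mathbb R^N$, and every bounded family in $Z(w)$ is a Gordan family.*

**Proof.** Choose a strictly convex $p\in Z^\circ(w)$. The set $C:=\{x\in D(w):p(x)\le\mu(p)\}$ is compact. It therefore suffices, given $q_1,\dots,q_m\in Z(w)$ and $\delta>0$, to find a point of $C$ at which all the functions $r_i:=q_i-\mu(q_i)-\delta$ are nonpositive.

For $y\in\mathbb R^m_+$ let
$$\psi(y):=\inf\Big(p+\sum_iy_ir_i\Big)\le\mu(p)-\delta\sum_iy_i.$$
This function is upper semicontinuous and finite at $0$, so it attains a finite maximum at some $\bar y$. The function $p+\sum_i\bar y_ir_i$ belongs to $Z^\circ(w)$ and is bounded below. By Lemma 2.5 it is strictly convex, with minimizer $\bar x\in D(w)$.

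Hence $\psi$ is differentiable at $\bar y$, with partial derivatives $r_i(\bar x)$. Maximality yields $r_i(\bar x)\le0$ and $\bar y_ir_i(\bar x)=0$ for all $i$. Then $p(\bar x)=\psi(\bar y)\le\mu(p)$, so $\bar x\in C$.

The remaining assertions follow by taking $\mu(q)=\sum_jt_jq(x_j)$, since $Z(w)$ is invariant under the addition of constants. $\Box$

Let us look at three cases.

*Z-matrices.* On $G_{N,1}=K_{N+1}$, take the standard basis of $\mathbb R^{N+1}$ as a frame. Then $q\in Z(w)$ exactly when
$$H_q:=\begin{pmatrix}A&b\\b^T&2c\end{pmatrix}$$
has nonpositive off-diagonal entries, and $D(w)=\mathbb R^N_+$. The function $\|x\|^2-\varepsilon\sum_{i<j}x_ix_j-\sum_ix_i$, with $\varepsilon>0$ small, shows that the frame is proper. We recover [16, Lemma 3.1], including its hypothesis on the domain.

*Convex functions.* On $G_{N,k}$, take $w_i=(\sigma_i,0)$ with $\sigma_i$ as in Lemma 2.2. A bounded family with $A_\lambda\succeq\varepsilon I$ lies in $Z^\circ(w)$ once $k$ is large. So convexity appears at the opposite end of the hierarchy.

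*A pentagon.* On $G_{2,2}$, take in cyclic order the point $0$ and the directions $(1,0)$, $(-2,1)$, $(1,-2)$, $(0,1)$. Then $Z(w)$ is given by
$$b_1\le0,\qquad b_2\le0,\qquad a_{12}\le\min\{2a_{11},\ 2a_{22},\ \tfrac25(a_{11}+a_{22})\}.$$
The frame is proper, as $\|x\|^2-x_1-x_2$ shows. The class contains the nonconvex function $-x_1x_2$. It also contains $-x_1$, $-x_2$ and $5x_1^2+8x_1x_2+5x_2^2$, and no affine change of variables gives all three a Z-matrix. Indeed, the first two force the new basis vectors into $\mathbb R^2_+$, and then the third has a positive mixed coefficient.

## 3. Optimality of the sign conditions

We now show that Theorem 2.6 accounts for all nontrivial stable Gordan families. Call $q\in\mathcal Q$ *degenerate* if it is convex and constant along some direction, that is, if $A\succeq0$, $Ad=0$ and $b^Td=0$ for some unit vector $d$. The degenerate functions form a closed set. A function that is bounded below and not degenerate is strictly convex.

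**Lemma 3.1.** *If $\Lambda$ has at least three elements, the closed convex hull of a stable Gordan family $\{q_\lambda\}_{\lambda\in\Lambda}$ contains no degenerate function.*

**Proof.** Suppose that it contains a degenerate $\bar q$, with unit direction $d$. We make two arbitrarily small perturbations that destroy the alternative.

For small $\varepsilon>0$, put $p(x):=\bar q(x)+\varepsilon(\|x\|^2-(d^Tx)^2)$. This function is constant along $d$ and strictly convex on $d^\perp$, so it has a minimizer $x_0$. Approximate $\bar q$ by a convex combination $\sum_{i=1}^mt_iq_{\lambda_i}$ with distinct indices, $m\ge3$ and all $t_i>0$. After adding the same small function to every member of the family, we may assume that $\sum_it_iq_{\lambda_i}=p$.

Write
$$q_{\lambda_i}(x_0+\theta d)=\alpha_i\theta^2+\beta_i\theta+q_{\lambda_i}(x_0).$$
The vectors $\alpha$ and $\beta$ lie in $t^\perp$, which has dimension at least two. Let $\ell(x):=d^T(x-x_0)$, and add $\alpha_i'\ell^2+\beta_i'\ell$ to $q_{\lambda_i}$, for suitable small $\alpha',\beta'\in t^\perp$. This leaves $p$ unchanged and allows us to assume that $\alpha$ and $\beta$ are linearly independent.

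Set $\gamma_\lambda:=\frac12(q_\lambda(x_0+d)+q_\lambda(x_0-d))$. If $\{q_\lambda-\gamma_\lambda\}$ were infsup-convex, there would be points $x_n=x_0+\theta_nd+y_n$, with $y_n\perp d$, such that $q_\lambda(x_n)-\gamma_\lambda\le1/n$ for all $\lambda$. But
$$\sum_it_i\big(q_{\lambda_i}(x_n)-\gamma_{\lambda_i}\big)=p(x_n)-p(x_0)\ge\varepsilon\|y_n\|^2.$$
Hence $y_n\to0$, and each term of the sum tends to $0$. Expanding these terms gives
$$(\theta_n^2-1)\alpha+\theta_n\beta=o(1+|\theta_n|).$$
By linear independence, $\theta_n$ and $\theta_n^2-1$ are both $o(1+|\theta_n|)$. The first relation forces $\theta_n\to0$, which contradicts the second. $\Box$

The next lemma is the topological step of the converse. It provides a curved hyperplane of projective space that avoids a given set of lines. A flat one need not exist, even for the kernels of a convex set of $2\times3$ matrices of rank two [1].

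**Lemma 3.2.** *Let $U$ be an open convex subset of a Euclidean space, and let $g:U\to\mathbb{RP}^N$ be a smooth submersion with convex fibres. For every nonempty compact $K\subset U$ there is a continuous odd map $h:S^{N-1}\to S^N$ such that no $h(s)$ lies on a line $g(M)$ with $M\in K$.*

**Proof.** Shrinking $U$, we may assume that it is the interior of a polytope, $U=\{\ell_1>0,\dots,\ell_n>0\}$, with affine $\ell_j$. The function $B:=-\sum_j\log\ell_j$ has positive definite Hessian and compact sublevel sets. Let $M_0$ be its minimizer.

The set $\Omega:=g(U)$ is open. For $z\in\Omega$, let $M(z)$ be the unique minimizer of $B$ on $g^{-1}(z)$, and put $F(z):=B(M(z))$. Each fibre is a convex submanifold, hence an open subset of its affine hull. So $M(z)$ is the only critical point of $B$ on the fibre, and it is nondegenerate. The implicit function theorem, in coordinates in which $g$ is a projection, shows that $M(\cdot)$ and $F$ are smooth. The sublevel sets $\{F\le R\}=g(\{B\le R\})$ are compact.

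The function $B-F\circ g$ is nonnegative and vanishes at $M(z)$, so its differential vanishes there. If $dF(z)=0$, it follows that $dB(M(z))=0$, that is, $M(z)=M_0$. Therefore the only critical point of $F$ is its unique minimizer $z_0:=g(M_0)$.

Regard $F$ as an even function on the preimage of $\Omega$ in $S^N$. Let $E\cong S^{N-1}$ be the great sphere orthogonal to $z_0$. Choose $r>\min F$ with $\{F\le r\}\cap E=\emptyset$, and choose $R>\max\{r,\max_KB\}$. Let $\chi\ge0$ be a smooth even function, compactly supported in the domain of $F$ and equal to $1$ on $\{F\le R\}$.

The flow $\Phi_t$ of $-\chi\nabla F$ consists of odd diffeomorphisms of $S^N$. The function $F$ does not increase along it, and $\|\nabla F\|$ is bounded away from zero on $\{r\le F\le R\}$. Hence $\Phi_T(\{F\le R\})\subset\{F\le r\}$ for some $T>0$. The map $h:=\Phi_{-T}|_E$ thus avoids $\{F\le R\}$, which contains the unit vectors of all the lines $g(M)$, $M\in K$. $\Box$

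We now construct the frame. Our model is the pair of vectors $|x|+x$ and $|x|-x$, familiar from the Beurling–Deny criterion. The map $h$ takes the place of $x$, and the solution of a minimax problem takes the place of $|x|$.

**Lemma 3.3.** *Let $\mathcal K\subset\mathcal Q$ be a compact convex set that contains a convex function and no degenerate function. For all sufficiently large $k$ there is a proper frame $w$ on $G_{N,k}$ with $\mathcal K\subset Z^\circ(w)$.*

**Proof.** Replacing $\mathcal K$ by $\mathcal K+\{t\|x\|^2:0\le t\le\varepsilon\}$, with $\varepsilon>0$ small, we may assume that it contains a strictly convex function $p$.

*Step 1: the odd part.* Let $M_q$ be the $N\times(N+1)$ matrix $(A\ \ b)$. The set
$$K:=\{M_q:\ q\in\mathcal K,\ q\text{ convex}\}$$
is compact and convex. Its members have rank $N$, because no function in $\mathcal K$ is degenerate. Let $U$ be an open convex neighbourhood of $K$ consisting of matrices of rank $N$, and put $g(M):=\ker M$. This map is smooth and has convex fibres. It is a submersion, since $g(MO^T)=Og(M)$ for every rotation $O$ near the identity.

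Let $h$ be given by Lemma 3.2, and let $\tau(s)$ be the last coordinate of $h(s)$. By compactness there is $\kappa>0$ such that
$$\|M_qh(s)\|^2\ge\kappa\|A\|\qquad(s\in S^{N-1},\ q\in\mathcal K\text{ convex}),\tag{3.1}$$
where $\|A\|$ is the operator norm.

*Step 2: the even part.* For $0<\eta\le1$, set $\rho(s):=|\tau(s)|+\eta$ and
$$f(s,y):=\max_{q\in\mathcal K}\big(q[(y,\rho(s))]-q[h(s)]\big)\qquad(y\in\mathbb R^N).$$
This function is continuous, and even in $s$. We claim that $f(s,\cdot)$ has a unique minimizer $y(s)$, and that $f(s,y(s))\le-\kappa$.

Fix $s$, and write $h,\tau,\rho$ for their values at $s$. The function
$$\psi(q):=\inf_yq[(y,\rho)]-q[h]=2\rho^2(\inf q-q(0))-q[h]$$
is upper semicontinuous and finite at $p$. It therefore attains a finite maximum on $\mathcal K$ at some $\bar q$, with coefficients $\bar A,\bar b$. Being bounded below and not degenerate, $\bar q$ is strictly convex. Put $\bar y:=-\rho\bar A^{-1}\bar b$.

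The derivative of $\psi$ at $\bar q$ is $r\mapsto r[(\bar y,\rho)]-r[h]$, and it is nonpositive at $r=q-\bar q$ for every $q\in\mathcal K$. Hence $f(s,\bar y)=\psi(\bar q)$. For $y\ne\bar y$, on the other hand,
$$f(s,y)\ge\bar q[(y,\rho)]-\bar q[h]>\psi(\bar q).$$
Completing the square and using (3.1), we obtain
$$\psi(\bar q)=-(\rho^2-\tau^2)\,\bar b^T\bar A^{-1}\bar b-(M_{\bar q}h)^T\bar A^{-1}(M_{\bar q}h)\le-\kappa.$$
This proves the claim.

In particular $p[(y(s),\rho(s))]\le p[h(s)]$. As $p$ is strictly convex and $\rho(s)\le2$, the vectors $y(s)$ are bounded independently of $s$ and $\eta$. Together with uniqueness and the continuity of $f$, this shows that $y(\cdot)$ is continuous. It is also even.

*Step 3: the frame.* Let $e(s):=(y(s),\rho(s))$ and $u(s):=e(s)+h(s)$. Then $u(-s)=e(s)-h(s)$, so
$$q[u(s),u(-s)]=q[e(s)]-q[h(s)]\le-\kappa\qquad(q\in\mathcal K).$$
The last coordinate of $u(s)$ is $2\tau(s)^++\eta$. Let $v(s)$ be obtained by changing it to $2(\tau(s)-\eta)^+$, so that $\|v(s)-u(s)\|\le3\eta$. Since $\kappa$ and the bound on $u$ do not depend on $\eta$, we can fix $\eta$ so small that
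$$q[v(s),v(-s)]\le-\kappa/2\qquad(q\in\mathcal K,\ s\in S^{N-1}).$$

By uniform continuity, and because $\tau$ is odd, there is $\delta>0$ such that $\|s+s'\|\le\delta$ implies
$$\max_{q\in\mathcal K}q[v(s),v(s')]<0\qquad\text{and}\qquad\tau(s)+\tau(s')\le2\eta.$$
By the second inequality, the last coordinates of $v(s)$ and $v(s')$ are not both positive.

Now let $k$ satisfy $(N-1)\pi/(2k)\le\delta$, and take the vectors $\sigma_i$ of Lemma 2.2. Define $w_i$ to be $v(\sigma_i)$, divided by its last coordinate if that coordinate is positive. This is a frame on $G_{N,k}$ with $\mathcal K\subset Z^\circ(w)$. It is proper because $p\in\mathcal K$. $\Box$

We can now state the main result.

**Theorem 3.4.** *Let $\{q_\lambda\}_{\lambda\in\Lambda}$ be a bounded family of quadratic functions on $\mathbb R^N$, where $\Lambda$ is any set with at least three elements, and let $\mathcal K$ be its closed convex hull. If $\mathcal K$ contains a convex function, the following are equivalent:*

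- **(i)** *$\{q_\lambda\}_{\lambda\in\Lambda}$ is a stable Gordan family.*
- **(ii)** *$\mathcal K$ contains no degenerate function.*
- **(iii)** *For some $k$ (equivalently, for all large $k$) there is a frame $w$ on $G_{N,k}$ such that*
$$i\sim j\ \Rightarrow\ \sup_{\lambda\in\Lambda}q_\lambda[w_i,w_j]<0.$$

*If $\mathcal K$ contains no convex function, then (i) holds if and only if $\sup_\lambda d^TA_\lambda d<0$ for some $d\in\mathbb R^N$.*

**Proof.** (i) ⇒ (ii) is Lemma 3.1.

(ii) ⇒ (iii), for all large $k$, is Lemma 3.3.

(iii) ⇒ (i). The open set $Z^\circ(w)$ contains the compact set $\mathcal K$. Hence it contains a strictly convex function, as well as every sufficiently small perturbation of the family. Lemma 2.2 and Theorem 2.6 now give (i).

It remains to prove the last assertion. If $\sup_\lambda d^TA_\lambda d<0$, a large multiple of $d$ satisfies (a1), for any $\gamma$ and any nearby family, and (a1) always excludes (a2).

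Conversely, assume (i), and assume that $\mathcal K$ contains no convex function. For small $\varepsilon>0$, the functions $\tilde q_\lambda:=q_\lambda+\varepsilon\|x\|^2$ form a Gordan family whose closed convex hull contains no convex function. Every $L\in\Delta_\Lambda$ is dominated by the supremum. So, by the separation theorem, $x\mapsto L(\{\tilde q_\lambda(x)\}_\lambda)$ belongs to that hull and is unbounded below.

Thus (a2) never holds, and there are points $x_n$ with $\sup_\lambda\tilde q_\lambda(x_n)<-n$. Then $\|x_n\|\to\infty$, and any cluster point $d$ of $x_n/\|x_n\|$ satisfies $d^TA_\lambda d\le-2\varepsilon$ for all $\lambda$. $\Box$

For a whole class with nonempty interior, such as the class of Z-matrices, stability need not be assumed.

**Corollary 3.5.** *Let $\mathcal C\subset\mathcal Q$ be a closed convex cone with nonempty interior that contains the constants and a strictly convex function. The following are equivalent:*

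- **(i)** *Any three members of $\mathcal C$ form an infsup-convex family on $\mathbb R^N$.*
- **(ii)** *Every compact subset of $\operatorname{int}\mathcal C$ lies in $Z^\circ(w)$ for a proper frame $w$ on some $G_{N,k}$.*
- **(iii)** *For every mean $\mu$ there is $x_0\in\mathbb R^N$ with $q(x_0)\le\mu(q)$ for all $q\in\mathcal C$.*
- **(iv)** *Every family in $\mathcal C$ is infsup-convex on $\mathbb R^N$.*

*Moreover, a cone that is maximal with these properties is the solution set of a system of sign conditions.*

**Proof.** Since $\operatorname{int}\mathcal C$ is dense in $\mathcal C$, it contains a strictly convex function $p$.

(i) ⇒ (ii). For $q\in\operatorname{int}\mathcal C$, the triple $(q,q,q)$ is a stable Gordan family, so $q$ is not degenerate by Lemma 3.1. Apply Lemma 3.3 to the convex hull of $p$ and the given compact set.

(ii) ⇒ (iii). By Theorem 2.6, the closed sets $\{x:q(x)\le\mu(q)\}$, $q\in\operatorname{int}\mathcal C$, have the finite intersection property. The set corresponding to $p$ is compact, so they have a common point $x_0$. By density, $x_0$ works for all of $\mathcal C$.

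(iii) ⇒ (iv) ⇒ (i) is immediate.

For the last assertion, let $\mathcal C'\supset\mathcal C$ be the cone defined by all the sign conditions valid on $\mathcal C$. It suffices to show that $\mathcal C'$ satisfies (ii). Exhaust $\operatorname{int}\mathcal C$ by increasing compact sets, and let $w^n$ be the corresponding proper frames.

Suppose that a compact set $\mathcal K'\subset\operatorname{int}\mathcal C'$ lies in none of the sets $Z^\circ(w^n)$. For each $n$, choose a member of $\mathcal K'$ and an edge on which it violates the strict inequality. Normalize the two frame vectors of that edge and pass to a subsequence. In the limit we obtain $q\in\mathcal K'$ and unit vectors $z,z'$, whose last coordinates are nonnegative with product zero, such that
$$q[z,z']\ge0\qquad\text{and}\qquad r[z,z']\le0\quad(r\in\mathcal C).$$
Up to a positive factor, the second inequality is a sign condition, so it holds on $\mathcal C'$. The functional $r\mapsto r[z,z']=z^TH_rz'$ is nonzero, hence negative on $\operatorname{int}\mathcal C'$. This is a contradiction. $\Box$

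Two examples mark the limits of Theorem 3.4.

*No fixed level $k$ suffices.* Let $N\ge3$ and $0<\varepsilon<1$. Consider the family consisting of
$$\tfrac12\|x\|^2-x_1^2-x_1\qquad\text{and}\qquad\tfrac12\big(\varepsilon\|x\|^2+(a^Tx)^2\big)-x_1\quad(a\in S^{N-1}).$$
Every member of its closed convex hull has $b=-e_1$ and is strictly convex on $e_1^\perp$, so (ii) holds. In a frame as in (iii), the directions contain an odd cycle. Otherwise the graph would be 3-colourable, and three planar vectors at angles of $120^\circ$ would contradict Lemma 2.3.

Normalize the directions. For adjacent ones, taking $a$ parallel to $\xi_i+\xi_j$ gives $\|\xi_i+\xi_j\|<2\sqrt\varepsilon$. The alternating sum of these vectors around an odd cycle has norm $2$. So the cycle has more than $\varepsilon^{-1/2}$ vertices, and $k\to\infty$ as $\varepsilon\to0$.

*Stability cannot be omitted.* The four functions $\pm(x_1^2-x_2^2)$, $\pm x_1x_2$ on $\mathbb R^2$ have a plane as their joint range, so they form a Gordan family. Suppose that they lie in $Z(w)$ for a proper frame on a 2-spherical graph, and take a strictly convex $p\in Z^\circ(w)$. Adding a linear combination of them, we can turn its Hessian $A$ into $(\operatorname{tr}A)aa^T$, where $a$ is a unit vector with $b\in\mathbb Ra$. The resulting member of $Z^\circ(w)$ is bounded below but not strictly convex, contrary to Lemma 2.5.

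## 4. Quadratic optimization

Given $q_0\in\mathcal Q$, a family $\{q_\lambda\}_{\lambda\in\Lambda}$ in $\mathcal Q$ and $\gamma\in\mathbb R^\Lambda$, consider
$$\inf\{q_0(x):\ x\in\mathbb R^N,\ q_\lambda(x)\le\gamma_\lambda\text{ for all }\lambda\}\tag{QP}$$
and
$$\inf\{\mu(q_0):\ \mu\text{ a mean},\ \mu(q_\lambda)\le\gamma_\lambda\text{ for all }\lambda\}.\tag{SDP}$$
Since $q\ge0$ exactly when $H_q\succeq0$, the means are the functionals $q\mapsto\frac12\operatorname{tr}(H_qY)$ with $Y\succeq0$ and $Y_{N+1,N+1}=1$. Thus (SDP) is Shor's semidefinite relaxation of (QP).

**Corollary 4.1.** *Let $w$ be a proper frame on an $N$-spherical graph, and suppose that $q_0$ and all the $q_\lambda$ belong to $Z(w)$. For every $\gamma$, the programs (QP) and (SDP) have the same value. If either has an optimal solution, then (QP) has one in $D(w)$.*

**Proof.** Point evaluations are means. Conversely, Theorem 2.6 replaces each feasible mean $\mu$ by a feasible point $x_0\in D(w)$ with $q_0(x_0)\le\mu(q_0)$. $\Box$

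No constraint qualification is needed here. For generic data with two or more constraints, the condition is also necessary.

**Theorem 4.2.** *For each $m\ge2$ there is a nonzero polynomial $P$ on $\mathcal Q^{m+1}$ with the following property. If $P(q_0,\dots,q_m)\ne0$ and some convex combination of $q_0,\dots,q_m$ is a convex function, then these assertions are equivalent:*

- **(i)** *(QP) and (SDP) have the same value for every $\gamma\in\mathbb R^m$.*
- **(ii)** *$q_0,\dots,q_m\in Z^\circ(w)$ for a frame $w$ on some $G_{N,k}$.*

**Proof.** Let $T\subset\mathcal Q^{m+1}$ be the set of Gordan families. By the definition of infsup-convexity, a tuple belongs to $T$ if and only if, for every convex combination $\mu$ of point evaluations and every $\varepsilon>0$, there is an $x$ with
$$q_i(x)\le\mu(q_i)+\varepsilon\qquad(i=0,\dots,m).\tag{4.1}$$
By Carathéodory's theorem, $m+2$ evaluation points suffice. So $T$ is semialgebraic by the Tarski–Seidenberg theorem. The semialgebraic set $T\setminus\operatorname{int}T$ has empty interior and therefore lies in the zero set of a nonzero polynomial $P$ (see [2, Chapter 2]).

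(i) ⇒ (ii). Taking $\gamma_i=\mu(q_i)$ in (i) gives (4.1). The tuple thus belongs to $T$, and hence to $\operatorname{int}T$. It is a stable Gordan family with at least three members, so Theorem 3.4 applies.

(ii) ⇒ (i). The open convex set $Z^\circ(w)$ contains a convex function, hence a strictly convex one. Apply Corollary 4.1. $\Box$

Once a proper frame is known, membership in $Z(w)$ is checked by finitely many linear inequalities on each function. Our argument does not provide an efficient way of finding the frame.

## 5. The smallest eigenvalue

We finish with an application of the same construction to matrices. By the Perron–Frobenius theorem, a symmetric matrix with negative off-diagonal entries has a simple smallest eigenvalue. A converse for a single operator and its small perturbations is given in [20]. The next result covers every compact convex set of matrices.

**Theorem 5.1.** *For a nonempty compact convex set $\mathcal A$ of real symmetric matrices of order $N+1$, the following are equivalent:*

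- **(i)** *The smallest eigenvalue of every $A\in\mathcal A$ is simple.*
- **(ii)** *There is a continuous map $u:S^{N-1}\to\mathbb R^{N+1}$ such that*
$$u(s)^Tu(-s)=0\qquad\text{and}\qquad u(s)^TAu(-s)<0\qquad(s\in S^{N-1},\ A\in\mathcal A).$$

**Proof.** (ii) ⇒ (i). If the smallest eigenvalue of $A$ is multiple, then $A-\lambda_{\min}(A)I=C^TC$ for a matrix $C$ with $N-1$ rows. The Borsuk–Ulam theorem gives an $s$ with $Cu(s)=Cu(-s)$. Then $u(s)^TAu(-s)=\|Cu(s)\|^2\ge0$, a contradiction.

(i) ⇒ (ii). Let $U$ be an open convex neighbourhood of $\mathcal A$ on which the smallest eigenvalue is simple, and let $g(A)\in\mathbb{RP}^N$ be its eigenspace. The map $g$ is smooth, and it is a submersion because $g(OAO^T)=Og(A)$. Its fibres are convex, since a unit vector that minimizes two quadratic forms on the sphere also minimizes their convex combinations. Let $h$ be given by Lemma 3.2 with $K=\mathcal A$. As $U$ is convex, $g$ lifts to a continuous map $\tilde g:U\to S^N$.

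For $s\in S^{N-1}$, let $\mathcal A_s$ be the set of maximizers on $\mathcal A$ of the concave function
$$A\mapsto\lambda_{\min}(A)-h(s)^TAh(s).$$
The maximum $\nu(s)$ is negative, by the choice of $h$. Take $\bar A\in\mathcal A_s$ and put $e:=\tilde g(\bar A)$. The derivative of $\lambda_{\min}$ at $\bar A$ is $B\mapsto e^TBe$, so maximality gives
$$e^TAe-h(s)^TAh(s)\le\nu(s)<0\qquad(A\in\mathcal A).\tag{5.1}$$

For $A\in\mathcal A_s$, this reads $e^TAe\le\lambda_{\min}(A)$, whence $\tilde g(A)=\pm e$. Since $\mathcal A_s$ is convex, $\tilde g$ takes a single value $e(s)$ on it. The map $e(\cdot)$ is even. It is continuous, because its graph is a continuous image of the compact set $\{(s,A):A\in\mathcal A_s\}$.

Put $u(s):=e(s)+h(s)$. Then $u(s)^Tu(-s)=\|e(s)\|^2-\|h(s)\|^2=0$, and $u(s)^TAu(-s)<0$ by (5.1). $\Box$

The classical case of negative off-diagonal entries corresponds to $u(s)=s^+$, the coordinatewise positive part, with $s$ in the unit sphere of the hyperplane $\{s_1+\dots+s_{N+1}=0\}$.
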